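# Fully Secure Computation by Changing Committees: Constant Amortized Overhead with (1/2 − μ)n Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Learning with correlated noise and an untrusted server needs a secret state that passes from one committee of clients to the next. The Distributed Matrix Mechanism passes it at constant cost per secret, but it computes only linear functions and lets malicious clients shift the result. We remove both restrictions in a model with broadcast.

We consider committees of $n$ parties who speak once and have private channels to the next committee. A static, unbounded, malicious adversary corrupts $t=(1/2-\mu)n$ members of each. We evaluate any layered arithmetic circuit of size $S$ and depth $D$ over a sufficiently large field, with statistical security and guaranteed output delivery. The protocol uses $O(D)$ committees and sends $\mu^{-O(1)}S+Dn^{O(1)}$ field elements, of which only $Dn^{O(1)}$ are broadcast. For constant $\mu$ and wide circuits this is $O(1)$ per gate. Earlier information-theoretic protocols with these guarantees need $\mathrm{poly}(n)$.

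We also show that the optimal private communication for carrying a long secret is asymptotically $1/(4\mu^2)$ per element and per hop. Constant overhead is therefore impossible without a constant gap $\mu$.

## 1 Introduction

Federated Learning (FL) trains a model on data that stays with a large population of clients. Each iteration is served by a different *committee*, whose members may never return. Leading methods for training with differential privacy (DP) correlate their noise across iterations, so somebody has to remember that noise. If the server is not trusted with it, the committees must pass a secret state along.

Bienstock, Kumar and Polychroniadou [1] showed that this can be cheap. Their Distributed Matrix Mechanism (DMM) is built on a resharing protocol, LRP. It sends $1/(4\mu^2)$ field elements per secret when fewer than $(1/2-\mu)n$ of the $n$ members of a committee are corrupted or absent.

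DMM computes only linear functions, so it cannot, for instance, check that a gradient was clipped. It also lets a malicious client add an arbitrary offset to the output.

General secure computation by changing committees avoids both problems if it has *full security*, meaning that correct outputs are delivered whatever the adversary does. However, the known information-theoretic protocols cost $\mathrm{poly}(n)$ per gate. With fixed parties, full security is usually made cheap by catching a cheater, removing it and repeating a step. That method fails here. Every round brings new cheaters, and an accused party has already left.

**Our Contributions.** We show that general computation, full security and constant overhead can be had together. All results assume private channels between consecutive committees, a public board (broadcast channel), and at most $t=(1/2-\mu)n$ static corruptions per committee.

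**1)** We evaluate every layered circuit over a sufficiently large field with statistical full security (Theorem 5.3). The cost is $\mu^{-O(1)}$ field elements per gate plus $n^{O(1)}$ per level. The wiring between levels is arbitrary, and inputs may depend on earlier outputs. The number of broadcast elements does not depend on the width.

**2)** We determine the private communication needed to carry a long secret (Theorems 3.1 and 3.2). It is asymptotically $1/(4\mu^2)$ per element and per hop. So the rate of LRP is optimal, and over large fields it can be kept under full security. Our protocol for this task also posts up to half that amount on the board. With zero error and $t<n/3$, the optimal rate is $(n/(n-3t))^2$, for which we use an inefficient decoder (Theorem 3.3).

**3)** Any central DP mechanism given by such a circuit can therefore be run by the committees at the cost in (1), with a negligible loss in $\delta$ (Corollary 5.4).

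| Protocol | Functions | Threshold | Guarantee | Elements per gate |
|---|---|---|---|---|
| DMM [1] | linear | $(1/2-\mu)n$ | additive errors allowed | $O(1)$ per secret |
| [2] | any | $n/2$ | abort | $O(n^2)$ |
| [3] | any | $n/2$ | abort | $O(n)$ |
| [4] | any | $n/3$ | full, perfect | $\mathrm{poly}(n)$ |
| [5] | any | $n/2$ | full, statistical | $\mathrm{poly}(n)$ |
| This work | any | $(1/2-\mu)n$ | full, statistical | $O(1)$ |

*Table 1: Amortized communication with changing committees, for constant $\mu$ and wide circuits.*

The first result is asymptotic. Its constants are large, and each level uses a constant number of committees. Unlike DMM, we assume a consistent board and count dropouts as corruptions.

**Related Work.** Computation by parties who speak once was introduced as fluid MPC [2] and YOSO MPC [6]. We use the layered formulation of [4]. The closest result is that of Deligios, Konring, Liu-Zhang and Narayanan [5], who achieve statistical full security for $t<n/2$. Escudero, Masserova and Polychroniadou [7] use a gap to get constant *online* cost, under computational assumptions and with preprocessing that grows with $n$. Ball et al. [8] handle linear functions in FL with semi-honest clients.

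For fixed parties, packed sharing [9] gives polylogarithmic overhead with full security below $n/3$ [10], and constant overhead with abort [11].

We borrow several ideas. Sending messages into the future by nested sharing comes from [4, 6]. The progression from authenticated shares to weak and then strong commitments follows Rabin and Ben-Or [12]. Our compiler follows the commit-and-prove pattern of [13], with a product test as in [14]. Our routing adapts [11]. Correcting errors from a known subspace with a short secret hash comes from network coding [15], and spans of syndromes appear in [16].

Our additions are constant-rate commitments for absent owners that settle disputes without long broadcasts, a multiplication step that survives failures without repetition, and the analysis of resharing modulo public syndromes.

## 2 Preliminaries

### 2.1 Problem Statement and Security Model

Let $1\le t<n/2$ and $\mu=1/2-t/n$. Let $\mathbb F$ be a finite field with at least $2n$ elements. There are disjoint committees $\mathcal C_0,\mathcal C_1,\dots$ of $n$ parties each, and a server that only receives messages. There is no setup.

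In round $r$, each member of $\mathcal C_r$ reads the board and its private messages. It sends private messages to $\mathcal C_{r+1}$ or the server, posts on the board, and leaves. Missing or malformed messages are read as zeros.

The adversary is unbounded and rushing. Before the execution it corrupts at most $t$ members of each committee, and possibly the server.

A *layered circuit* has levels $0,\dots,D-1$. Level $\ell$ has $W_\ell\ge1$ values, and the size is $S=\sum_\ell W_\ell$. Each value is one of the following:

- an input;
- a fresh uniform field element;
- $c_1uv+c_2u+c_3v+c_4$, for public constants $c_i$ and values $u,v$ of the previous level.

Fan-out is unbounded. Any value may be marked as an output for one recipient. In a schedule of *period* $c$, the inputs of level $\ell$ come from members of $\mathcal C_{c\ell}$. Its outputs go to the server or to members of $\mathcal C_{c(\ell+1)}$.

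In the ideal execution, a trusted party evaluates the circuit and gives honest recipients their outputs on schedule. The adversary chooses the corrupted inputs of each level and then receives the corrupted recipients' outputs.

A protocol is *fully secure with error $\eta$* if a straight-line simulator makes the real and ideal executions $\eta$-indistinguishable to every unbounded environment. The environment chooses honest inputs adaptively and sees honest outputs. We use the composition theorem [17]: replacing ideal subroutines by protocols that realize them in this sense preserves security, and the errors add.

### 2.2 (Packed) Secret Sharing

Fix distinct field elements, written $1,\dots,n$ and $e_1,\dots,e_k$. A *degree-$d$ sharing* of $x\in\mathbb F^k$ is a vector $(P(1),\dots,P(n))$ with $\deg P\le d$ and $P(e_p)=x_p$ for all $p$. The default degree is $t+k-1$. To *deal* $x$ is to choose such a $P$ uniformly and send $P(j)$ to the $j$-th recipient.

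Any $t$ dealt shares are uniform and independent of $x$. A sharing is determined by any $t+k$ shares, and also by $t$ shares together with $x$. Longer vectors are shared $k$ entries at a time. We write $\pi_p$ for the polynomial of degree $k-1$ that is $1$ at $e_p$ and $0$ at the other $e_{p'}$.

We recall LRP [1]. Suppose $n$ parties have degree-$d$ sharings of the columns of a $k\times k$ array, called a *tile*. Party $i$ deals the vector of its $k$ shares, sending $M[i,j]$ to recipient $j$. Take $d+1$ parties who did so correctly, and let $\lambda_{p,i}$ be the Lagrange coefficients that recover the value at $e_p$ from their shares. Then $\sum_i\lambda_{p,i}M[i,\cdot]$ is a default-degree sharing of row $p$. We call this a *resharing*. It transposes the tile.

### 2.3 Challenges

In a *challenge*, each member of a committee posts $n^2+1$ random elements. This gives $\rho_1,\dots,\rho_J$, where $J=n(n^2+1)$. The $h$-th *fingerprint* of a list of vectors $x_1,\dots,x_m$ is $\sum_{b=1}^m\rho_h^bx_b$. Adding a vector $u_h$, called a *mask*, gives a *masked fingerprint*. If the masks are uniform and secret, the masked fingerprints are uniform and independent of the list.

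**Fact 2.1.** *If a nonzero list and arbitrary masks are fixed before the challenge round, all masked fingerprints vanish with probability at most $(m/|\mathbb F|)^{n^2+1}$.*

Indeed, each is a nonzero polynomial of degree at most $m$ in $\rho_h$, and one honest member supplies $n^2+1$ independent points.

For a vector $s$ we also write $\varphi(\alpha,s)=\sum_{p\ge1}s[p]\alpha^p$.

## 3 Fully Secure Resharing Protocol

In a *transfer*, an honest sender in $\mathcal C_0$ has a secret $s\in\mathbb F^L$ for an honest receiver in $\mathcal C_T$, where $T\ge3$. The transfer has error $\eta$ if, for every adversary,

- the receiver outputs $s$ except with probability $\eta$, and
- the adversary's views for any two secrets are $\eta$-close.

The *cost of hop $r$* is the expected number of field elements sent privately from $\mathcal C_r$ to $\mathcal C_{r+1}$. It is measured with prefix-free encodings, for uniform $s$, when everybody is honest.

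**Our Protocol.** LRP needs to know which senders behaved correctly, and a party that speaks once cannot find out. We therefore reshare without checking anything and leave a record of syndromes on the board.

Let $k\le n-2t$ and $K=\lceil L/k^2\rceil$. Arrange $s$ as one tile whose entries are *symbols* in $\mathbb F^K$. All operations act coordinatewise on symbols. Fix a $k\times n$ matrix $R$ that maps each sharing to its secret, and an $(n-t-k)\times n$ matrix $H$ whose kernel is the space of sharings.

> **Protocol 1 (Resharing with public syndromes).**
> 1. The sender deals the columns of the tile to $\mathcal C_1$.
> 2. For $1\le r\le T-2$, member $i$ of $\mathcal C_r$ deals its $k$ shares. Member $j$ of $\mathcal C_{r+1}$ takes $R\,M[\cdot,j]$ as its shares and posts the syndrome $H\,M[\cdot,j]$.
> 3. The members of $\mathcal C_{T-1}$ send their shares to the receiver. It applies $R$ and $H$ to each of the $k$ received vectors and undoes the transpositions.

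The error in each output symbol turns out to lie in the span of the syndrome symbols. This span has dimension at most $Tn^2$, however long the secret is. A short secret hash then locates the error by linear algebra, and no cheater is ever identified.

**Communication Complexity.** The following theorems are proved in Appendix A.

**Theorem 3.1.** *In every transfer with error $\eta$, each hop $1\le r\le T-2$ costs at least $((1-2\eta)L-2)/(4\mu^2)$, however much is posted on the board.*

**Theorem 3.2.** *Let $T$ be a multiple of the constant $c$ in Theorem 5.3. There is a polynomial-time transfer with error $(nTL)^{O(1)}/|\mathbb F|$ in which each hop costs at most $L/(4\mu^2)+Tn^{O(1)}$. Each committee posts at most $L/(8\mu^2)+n^{O(1)}$ elements.*

**Theorem 3.3.** *Let $t<n/3$. In every transfer with error $0$, each hop $1\le r\le T-2$ costs at least $Ln^2/(n-3t)^2$. Protocol 1 with $k=n-3t$ and an exhaustive-search decoder has error $0$ and meets this bound up to an additive $n^2$.*

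## 4 Commitments for Absent Owners

From now on $k=\lceil\mu n\rceil$, so that
$$n/k\le1/\mu,\qquad k\le n-2t,\qquad 2t+2k-1\le n. \tag{1}$$

A *vault* is an ideal functionality in which an owner deposits *records* $x_1,\dots,x_m\in\mathbb F^K$. It has a set-up phase of constantly many rounds. It then serves requests for a constant number of rounds, its *lifetime*.

A request in round $r$ is determined by earlier posts. It names a vector $a\in\mathbb F^m$ and a recipient, who is a member of $\mathcal C_{r+1}$ or the server. The correct answer is $x(a)=\sum_ba_bx_b$. We use the same notation for other lists indexed by $b$.

If the owner is honest, all answers are correct, and the adversary learns only the answers to corrupted recipients. If the owner is corrupted, there are three grades:

- **Basic:** the adversary chooses every answer.
- **Weak:** it fixes the records during set-up, but may replace any answer by $\bot$.
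- **Strong:** it fixes the records during set-up, and every answer is correct.

A *public request* is made to all $n$ members of a committee, who post their answers. Its result is the value posted by a majority, or $\bot$ if there is none. A majority includes an honest member and the honest members form a majority, so the same guarantees apply.

**Communication Complexity.** A realization is *lean* if, with $q$ requests, it sends at most
$$\mu^{-O(1)}(K+N)(m+q+N)$$
elements privately and posts at most $NK$. Here $N=n^{O(1)}$, and the exponents depend only on the lifetime. Padding records and cutting each into $k^{O(1)}$ shorter records preserves leanness. We do so whenever pieces of records must be requested.

**Authenticated Sharing.** A *session* $\sigma$ is a pair consisting of a round and a recipient. Let $s_{jb}\in\mathbb F^{K/k}$ be share $j$ in a random sharing of $x_b$. For all $\sigma,j,l,b$, choose uniform keys $\alpha^\sigma_{jl}$ and pads $\beta^\sigma_{jlb}$, and define tags
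$$\tau^\sigma_{jlb}=\beta^\sigma_{jlb}+\varphi(\alpha^\sigma_{jl},s_{jb}).$$

*Package* $j$ contains all $s_{jb}$, $\tau^\sigma_{jlb}$, $\alpha^\sigma_{lj}$ and $\beta^\sigma_{ljb}$. Its *response* to $a$ in session $\sigma$ consists of $s_j(a)$ and, for all $l$, the values $\tau^\sigma_{jl}(a)$, $\alpha^\sigma_{lj}$, $\beta^\sigma_{lj}(a)$. Holder $l$ *confirms* holder $j$ if their responses satisfy
$$\tau^\sigma_{jl}(a)=\beta^\sigma_{jl}(a)+\varphi(\alpha^\sigma_{jl},s_j(a)). \tag{2}$$

> **Protocol 2 (Basic vault).** For each round $r$ of the lifetime, the owner makes an independent authenticated sharing for $\mathcal C_r$.
> 1. If $\mathcal C_r$ is the next committee, the owner sends the packages directly. Otherwise it cuts package $j$ into $m$ records and puts them in a basic vault that serves only round $r-1$. They are all requested for member $j$ of $\mathcal C_r$.
> 2. The members of $\mathcal C_r$ send their responses. The recipient interpolates from $t+k$ shares that have at least $n-t$ confirmations each, or outputs $0$ if there are too few.

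Classically, a disputed share is broadcast. That would make the broadcast grow with the circuit. We instead move the share into a vault that gives up secrecy but always answers. Let $E$ be a Reed–Solomon code of length $n$ and dimension $k$. By (1), it corrects $t$ errors.

> **Protocol 3 (Dispersal).** The input is a publicly specified list $y_1,\dots,y_m$ of linear combinations of the records of a basic or weak *source* vault. Cut each $y_b$ into a $k\times k$ array of pieces. Encoding columns and rows with $E$ gives an $n\times n$ array $y_b[i,j]$.
> 1. Member $P_i$ of a committee obtains from the source the $k$ pieces that determine row $i$ of each array, reading $\bot$ as $0$. It encodes them and sends entry $j$ to member $Q_j$ of the next committee.
> 2. $Q_j$ puts the received entries $z_b[i,j]$ in a basic vault.
> 3. After a challenge, the fingerprints of $y$ and of every $z[i,j]$ are requested publicly. Cell $(i,j)$ is *good* if its fingerprints match the encodings of those of $y$. A row is *good* if it has at least $n-t$ good cells. Dispersal *fails* if a fingerprint of $y$ is $\bot$ or fewer than $n-t$ rows are good.
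> 4. For a later request $a$, the recipient obtains $z[i,j](a)$ for all good cells. In each good row it looks for a codeword that agrees with at least $n-t$ of these answers. It interpolates from $k$ rows decoded in this way.

> **Protocol 4 (Weak vault).**
> 1. The owner appends $J$ uniform masks to its records and makes one authenticated sharing for all sessions. It puts all shares and tags in basic vaults. It sends package $j$ to member $Q_j$ of the next committee, who puts it in basic vaults of its own.
> 2. After a challenge, let $a_h$ be the coefficient vector of the $h$-th masked fingerprint. All $s_j(a_h)$ and $\tau^\sigma_{jl}(a_h)$ are requested publicly from both the owner and $Q_j$.
> 3. If the results differ or include $\bot$, then $j$ is *disputed*, and the owner's copy of share $j$ is dispersed. If a dispersal fails, all records are publicly declared zero.
> 4. For a request $a$, the recipient obtains all responses, all $\beta^\sigma_{jl}(a_h)$, and the dispersed $s_j(a)$. Holder $l$ *supports* $j$ if it confirms $j$, or if (2) fails for some $a_h$ with the public values of $j$ and the key and pad of $l$.
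> 5. The recipient keeps the dispersed shares and the undisputed shares with at least $n-t$ supporters. If these extend to a unique sharing, it outputs the secret. Otherwise it outputs $\bot$.

> **Protocol 5 (Strong vault).**
> 1. The owner appends $J$ uniform masks and deals all records. It puts the first $t+k$ shares of each in a weak vault, so that every share can be requested. The recipient $P_j$ puts its shares in a weak vault of its own.
> 2. After these set-ups and a challenge, the masked fingerprints of share $j$ are requested publicly from both vaults. If they differ, the owner's copy of share $j$ is dispersed. If a result from the owner is $\bot$ or a dispersal fails, all records are publicly declared zero.
> 3. For a request $a$, the recipient obtains $s_j(a)$ from the dispersed copy if there is one, and otherwise from the vault of $P_j$. It interpolates from $t+k$ answers other than $\bot$.

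**Security.** The following is proved in Appendix B.

**Theorem 4.1.** *For every constant lifetime, Protocols 2, 4 and 5 are lean, polynomial-time realizations of basic, weak and strong vaults. Their error is $(nKm(q+1))^{O(1)}/|\mathbb F|$. Their set-up times are absolute constants, independent of the lifetime.*

## 5 Constant-Overhead Computation

We first design the computation for an adversary that cannot lie. Vaults then enforce that restriction.

**Scripts.** A *script* runs in steps, with $n$ new workers per step, of whom at most $t$ are corrupted. A worker forms a vector $w$ from its received messages and a *free part*, which consists of its inputs and coins. Its outgoing messages are
$$\Lambda_0\big(w,\ \Lambda_1(w)\circ\Lambda_2(w)\big).$$
Here $\circ$ is the coordinatewise product, and the $\Lambda_i$ are public affine maps that may depend on earlier failures.

A corrupted worker can only choose its free part or *fail*. It decides before any message of its step is delivered. A failed worker sends nothing, and failures are public.

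Each worker has $n^{O(1)}$ outgoing messages. Each is addressed to the server or to a worker in one of the next two steps, and is delivered only if a public condition on the failures holds. The *length* of a step is the total length of its incoming and outgoing messages, free parts and product vectors.

**Scalar Queries.** Let $\theta(x)=\sum_{b,i}\theta_{b,i}x_b[i]$ be a linear form on the records of a vault. Suppose the vault also contains the rows $\Omega_1,\dots,\Omega_K$ of a $K\times K$ *blinding matrix* that $\theta$ does not involve. Publicly request
$$\Omega_i+\sum_b\theta_{b,i}x_b\qquad(i=1,\dots,K).$$
The resulting matrix has trace $\operatorname{tr}\Omega+\theta(x)$, which we take as the result of the query. If $\Omega$ is uniform subject to having trace $0$, the matrix is uniform subject to having trace $\theta(x)$. For an affine form, the constant term is added publicly.

> **Protocol 6 (One step of a script).** Suppose a worker computes $\nu$ products, and fix distinct points $\omega_1,\dots,\omega_\nu$. The worker chooses $f_1,f_2$ of degree less than $\nu+J$, uniformly subject to $f_u(\omega_i)=\Lambda_u(w)_i$. It sets $f_3=f_1f_2$ and deposits in one strong vault:
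> - its received messages, with the masks that came with them;
> - its outgoing messages, each padded to whole records and given $J$ fresh masks;
> - its free part and the coefficients of $f_1,f_2,f_3$;
> - $4J$ independent uniform blinding matrices of trace $0$.
>
> After set-up and a challenge, three tests are run for every $h$. Each scalar query uses its own blinding matrix.
> 1. **Copies.** The $h$-th masked fingerprint of each received message is requested publicly from this vault and from the sender's. The results must agree.
> 2. **Products.** Unless $\rho_h$ is some $\omega_i$, query $f_1(\rho_h)$, $f_2(\rho_h)$ and $f_3(\rho_h)$. The third result must be the product of the first two.
> 3. **Linear relations.** Let $G_1=0,G_2=0,\dots$ be the affine equations stating that $f_u(\omega_i)=\Lambda_u(w)_i$ for $u=1,2$, that the outgoing messages equal $\Lambda_0(w,(f_3(\omega_i))_i)$, and that the blinding matrices for test 2 have trace $0$. Query $\sum_{v\ge1}\rho_h^vG_v$. The result must be $0$.
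>
> A worker that does not pass every test has failed. The deliverable messages of the other workers are requested, with their masks, for their addressees.

The remaining statements are proved in Appendix C.

**Lemma 5.1.** *Protocol 6 realizes any script using a constant number of committees per step. A step of length $Z$ sends $\mu^{-O(1)}Z+n^{O(1)}$ elements and posts $n^{O(1)}$. The error is a polynomial in $n$, the number of steps and the total length, divided by $|\mathbb F|$.*

**Lemma 5.2.** *Every layered circuit is realized with error $0$ by a script with a fixed number of steps per level. The steps of level $\ell$ have length $O(\mu^{-3}(W_{\ell-2}+W_{\ell-1}+W_\ell))+n^{O(1)}$, where $W_{-2}=W_{-1}=0$.*

**Theorem 5.3 (Main theorem).** *There is an absolute constant $c\ge3$ such that the following holds in the model of Section 2.1, for all $1\le t<n/2$. Every layered circuit of size $S$ and depth $D$, over a field with $|\mathbb F|\ge(nS)^c$, has a polynomial-time protocol of period $c$ that is fully secure with error $(nS)^c/|\mathbb F|$. In every execution, the protocol sends at most*
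$$\mu^{-c}S+Dn^c$$
*field elements privately and posts at most $Dn^c$.*

**Privacy.** The circuit may validate inputs and generate its own noise, so no client has to be trusted with either task.

**Corollary 5.4.** *Let $\eta$ be the error in Theorem 5.3. Suppose the view of every adversary in the ideal execution is $(\varepsilon,\delta)$-DP in the data of an honest client. Then the joint view of the server and the corrupted clients in the protocol is $(\varepsilon,\delta+(1+e^\varepsilon)\eta)$-DP in that data.*

## 6 Conclusion

Given broadcast and static corruptions, committees that speak once can evaluate wide layered circuits over large fields with full security and constant overhead. This holds whenever the corrupted fraction is bounded away from one half, and Theorem 3.1 shows that this condition is necessary. We do not determine the best exponent of $1/\mu$ for general gates. Adaptive corruptions and a practical additive term also remain open.

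# Supplementary Material

In simulations we fix, in each committee, a set of exactly $t$ members that includes the corrupted ones. We call these members *marked*.

## A Proofs for Section 3

**Lemma A.1.** *The adversary's view in Protocol 1 is independent of $s$.*

*Proof.* Consider a reference execution in which the honest parties use their actual coins and the corrupted parties follow the protocol with zero coins. Let $U$ be the list of reference messages from honest dealers to marked parties. It is uniform and independent of $s$. It determines, by induction on the round, all reference messages to marked parties and from corrupted parties.

It also determines the reference posts. Each row of $HM$ is a linear combination of sharings. Its secrets come from applying a row of $H$ to valid sharings, so they are zero. Hence its $t$ marked entries determine it.

Call an actual message or post minus its reference value an *offset*. Honest parties act linearly, so their outgoing offsets are linear functions of their incoming offsets. The outgoing offsets of corrupted parties are determined by $U$ and the adversary's actions. Round by round, the view is therefore a function of $U$ and the adversary's coins. ∎

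**Lemma A.2.** *Suppose at least $t+k$ members of each committee follow Protocol 1. Let $\mathcal V\subseteq\mathbb F^K$ be a subspace containing their syndrome symbols and the receiver's. Then the receiver's tile equals the sender's modulo $\mathcal V$.*

*Proof.* Work in $\mathbb F^K/\mathcal V$, and call these members honest. We claim that the honest members of $\mathcal C_r$ hold shares of valid sharings of the tile, transposed $r-1$ times. This holds for $r=1$.

Let $\Gamma$ be a set of $t+k$ honest members of $\mathcal C_r$. For an honest $j\in\mathcal C_{r+1}$ we have $HM[\cdot,j]=0$, so $M[\cdot,j]$ is a sharing. Applying $R$ to it is thus the same as interpolating from its entries in $\Gamma$. So every honest $j$ performs the resharing of Section 2.2 with the same set $\Gamma$, which proves the claim for $r+1$.

The receiver's vectors also have zero syndrome. Applying $R$ to them is therefore interpolation from honest entries. ∎

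### A.1 Proof of Theorem 3.1

Partition $\mathcal C_r=A\cup B\cup G$ and $\mathcal C_{r+1}=A'\cup B'\cup G'$, with $|A|=|B|=|A'|=|B'|=t$. Consider the honest execution with uniform $s$. Let $Y$ consist of all posts up to round $r$ and all hop-$r$ messages from $A$ or to $A'$. Let $Z$ consist of the messages from $G$ to $G'$. Entropies $\mathsf H$ are to base $|\mathbb F|$.

An adversary that passively corrupts $A\cup A'$ sees $Y$. Hence $(s,Y)$ is $\eta$-close to the product of its marginals. By coupling, there is a uniform $s'$, independent of $Y$, with $\Pr[s'\ne s]\le\eta$. Fano's inequality gives
$$L=\mathsf H(s'\mid Y)\le \mathsf H(s\mid Y)+\eta L+1.$$

Now let the adversary instead silence $B\cup B'$. The rest of the execution depends only on fresh coins, the remaining posts, and the messages from $A\cup G$ to $A'\cup G'$. These posts and messages are the same as in the honest execution, and they are functions of $(Y,Z)$. Since the receiver recovers $s$, we get $\mathsf H(s\mid Y,Z)\le\eta L+1$.

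Thus the expected length of $Z$ is at least $\mathsf H(Z)\ge(1-2\eta)L-2$. For uniformly random partitions, each link lies in $G\times G'$ with probability $4\mu^2$. Averaging finishes the proof. ∎

### A.2 Proof of Theorem 3.2

Run Protocol 1 with $k=n-2t=2\mu n$. Each hop sends at most $n^2K\le L/(4\mu^2)+n^2$ elements. Each committee posts at most $tnK<n^2K/2$.

Let $v=Tn^2$. The sender also chooses uniform $\alpha_1,\dots,\alpha_v$, which define the linear map $\psi(x)=(\varphi(\alpha_u,x))_{u\le v}$ on symbols. It sends the receiver the $\alpha_u$ and the $\psi$-values of its $k^2$ symbols. To do so it applies Theorem 5.3, whose proof does not use this appendix, to a circuit that only copies. By Lemmas 5.1 and 5.2 and $1/\mu\le2n$, this adds $Tn^{O(1)}$ private elements and $n^{O(1)}$ posted elements per hop.

By composition we may treat this side channel as ideal. Secrecy then follows from Lemma A.1.

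Let $\mathcal V$ be the span of all posted syndrome symbols and the receiver's own. It is known to the receiver, has dimension at most $v$, and is independent of the $\alpha_u$.

Expose the $\alpha_u$ one at a time. While the evaluations so far have a nonzero common kernel in $\mathcal V$, fix a nonzero vector in that kernel. The next evaluation vanishes on it with probability at most $K/|\mathbb F|$, and otherwise the kernel shrinks. So $\psi$ is injective on $\mathcal V$ except with probability $vK/|\mathbb F|$.

By Lemma A.2, each true symbol $x$ lies in $\tilde x+\mathcal V$, where $\tilde x$ is the received symbol. It is the only element of that coset with hash $\psi(x)$, and Gaussian elimination finds it. ∎

### A.3 Proof of Theorem 3.3

*Upper bound.* The receiver outputs any secret that is consistent with its view under some admissible adversary. Suppose executions with secrets $s$ and $s'$ give it the same view. Their difference is an execution with secret $s-s'$ in which at least $n-2t=t+k$ members of each committee follow the protocol. All its syndromes and outputs are zero. Lemma A.2 with $\mathcal V=0$ gives $s=s'$. Secrecy is Lemma A.1.

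*Lower bound.* Partition as in A.1, but replace $B$ by two $t$-sets $B_1,B_2$, and $B'$ by two $t$-sets $B_1',B_2'$. Secrecy gives $\mathsf H(s\mid Y)=L$.

Suppose two honest executions, numbered 1 and 2, have the same $(Y,Z)$ and different secrets. In execution 1, corrupt $B_2$ and let it send its messages from execution 2. In execution 2, corrupt $B_1$ and let it send its messages from execution 1. The members of $A'\cup G'$ now have identical views in both.

Fix the coins of $\mathcal C_{r+1}$. In execution 1, corrupt $B_2'$ and let it act as it does in the modified execution 2. In execution 2, let $B_1'$ likewise imitate the modified execution 1. All later parties then see the same data in both executions. Both have positive probability, which contradicts zero error.

So $(Y,Z)$ determines $s$, and $\mathsf H(Z)\ge L$. Averaging over partitions gives the bound. ∎

## B Proofs for Section 4

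We prove Theorem 4.1 one protocol at a time, treating the vaults used as subroutines as ideal. We may assume $|\mathbb F|\ge2m$ whenever a list has length $m$, since the error bound is otherwise vacuous. "Almost surely" means except with the error stated in the theorem.

If the owner is corrupted, the honest parties have no private inputs, and the simulator runs them exactly. In that case we need only show that their answers are allowed by the functionality, for records that the simulator can compute at the end of set-up.

For an honest owner we use two properties of authenticated sharing.

**(P1)** The keys, pads and marked shares are uniform and independent of the records. They determine the marked packages. Together with $x(a)$, they determine every $s_j(a)$, and hence by (2) every response to $a$.

**(P2)** If the recipient of session $\sigma$ and holder $l$ are honest, then $l$ confirms a wrong share of a corrupted holder $j$ with probability at most $K/|\mathbb F|$ per request.

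To see (P2), bound the probability of a first wrong answer in the experiment where honest recipients are handed the correct answers. There the adversary's view is independent of $\alpha^\sigma_{jl}$, because this key enters only tags whose pads the adversary never sees. Adding $\Delta\ne0$ to the share and $\delta$ to the tag preserves (2) only if $\varphi(\alpha^\sigma_{jl},\Delta)=\delta$. This equation has at most $K$ roots.

### B.1 Basic vaults

Use induction on the distance from the owner's round to $r$. For an honest owner, the honest holders receive their packages, and the adversary receives only those of corrupted holders. Every honest share has $n-t$ confirmations. A wrong share would need an honest confirmation, since $n-t>t$. By (P2), the answer is almost surely correct.

By (P1), the simulator can sample the keys, pads and marked shares, and produce each response to a corrupted recipient from $x(a)$. Nothing is required for a corrupted owner. ∎

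### B.2 Dispersal

**Lemma B.1.** *Almost surely, dispersal either fails or fixes a list $y^*$ such that every later request returns $y^*(a)$. If the source is weak or its owner is honest, then $y^*=y$. With an honest owner, dispersal does not fail and can be simulated from $y$.*

*Proof.* Call cell $(i,j)$ honest if $Q_j$ is honest. The entries in honest cells are fixed before the challenge.

Fix a set $G$ of honest cells. Suppose some $z_b|_G$ is not the restriction of an encoded array. Apply Fact 2.1 in the quotient by the space of such restrictions. All fingerprints of $z|_G$ are such restrictions with probability at most $(m/|\mathbb F|)^{n^2+1}$. A union bound over at most $2^{n^2}$ sets $G$ gives total probability at most $m/|\mathbb F|$.

Now let $G$ be the set of good honest cells, and suppose dispersal does not fail. Almost surely there are encoded arrays $y^*_b$ that agree with $z_b$ on $G$. They are unique, because there are at least $k$ good rows and each has at least $n-2t\ge k$ cells in $G$. A row decoded in step 4 agrees with $y^*(a)$ in at least $k$ cells of $G$, so it is correct.

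Consider a good row with $P_i$ honest. Each fingerprint of the row that $P_i$ sent is a codeword. It agrees with the corresponding public encoded row in $k$ cells, and hence everywhere. So all honest cells of this row are good, and the row is always decoded. There are at least $n-2t\ge k$ such rows, so every request returns $y^*(a)$.

If the source is weak or honestly owned, then $y$ is fixed before the challenge. By Fact 2.1, an honest cell with $z[i,j]\ne y[i,j]$ is almost surely not good. Hence $y^*=y$.

With an honest owner, every cell with both $P_i$ and $Q_j$ honest is good, so dispersal does not fail. All answers of the source are functions of $y$, which gives the simulation. ∎

### B.3 Weak vaults

**Honest Owner.** An honest holder is never disputed. So only corrupted holders' shares are dispersed, and they are dispersed correctly.

The public values of an undisputed holder equal the owner's. They satisfy (2) with every honest key and pad, so an honest holder supports it only by confirming. By (P2), almost surely every kept share is correct. All honest shares are kept, so the answer is correct.

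The masked fingerprints $x(a_h)$ are uniform and independent of the records. The simulator samples them and produces the rest of the view using (P1) and Lemma B.1.

**Corrupted Owner.** Assume no dispersal fails, since otherwise all answers are zero. Let $j$ be honest and undisputed, and let $l$ be honest. The discrepancies
$$d_b=\tau^\sigma_{jlb}-\beta^\sigma_{jlb}-\varphi(\alpha^\sigma_{jl},s_{jb})$$
are fixed before the challenge.

If $d_1=\dots=d_m=0$, then $l$ confirms $j$ on every request. Otherwise, by Fact 2.1, almost surely $d(a_h)\neq0$ for some $h$. In both cases $l$ supports $j$.

Thus, for every honest $j$, the recipient always keeps the value $s_j(a)$ of a list fixed during set-up. This list is either the one $Q_j$ received or the dispersed one. Define the records by interpolating these lists for the first $t+k$ honest holders. Every answer other than $\bot$ then equals $x(a)$. ∎

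### B.4 Strong vaults

The owner's weak vault fixes a valid sharing of each record before the challenge. Unless the records are declared zero, we take its secrets as the records.

By Fact 2.1, almost surely every $P_j$ whose fingerprints agree with the owner's has deposited the correct shares. Its answers are correct or $\bot$, and are never $\bot$ if it is honest. Every other share is dispersed correctly by Lemma B.1. So a recipient obtains at least $n-t\ge t+k$ correct shares and no wrong one.

For an honest owner, the records are never declared zero, and only corrupted holders' shares are dispersed. The simulator samples the marked shares and the uniform masked fingerprints of the records. These determine the masked fingerprints of all shares. Given $x(a)$, it computes every $s_j(a)$ in the same way. ∎

### B.5 Costs

Each protocol turns a record or request of length $K$ into $O(n)$ of length $K/k$, or $O(n^2)$ of length $K/k^2$. This multiplies the main term by $O(\mu^{-2})$.

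It also adds $n^{O(1)}$ scalars per record or request, which we keep in separate vaults with records of length $1$. It adds $n^{O(1)}$ masks and fingerprint requests as well. Both additions are absorbed by enlarging $N$. At most $n$ shares, with records of length $K/k$, are dispersed per vault.

Protocol 2 recurses to constant depth, and the other protocols nest to constant depth. Only challenges and fingerprints are posted. Hence all the realizations are lean.

A basic vault is ready after one round, whatever its lifetime. The other set-ups consist of a fixed number of rounds. Finally, there are polynomially many bad events, each with probability at most a polynomial divided by $|\mathbb F|$. This proves Theorem 4.1. ∎

## C Proofs for Section 5

### C.1 Proof of Lemma 5.1

Treat the strong vaults as ideal. An honest worker passes every test.

**Soundness.** The simulator sees a corrupted worker's records before the challenge. By Fact 2.1, test 1 rejects an altered copy of a received message, and test 3 rejects if some $G_v\neq0$, except with the stated error. In test 3, the trace of the blinding matrix acts as a fixed mask.

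If all $G_v$ vanish, test 2 returns the true values of the three polynomials. If $f_3\ne f_1f_2$, an honest challenge point misses this with probability at most $(3\nu+2J)/|\mathbb F|$.

So a worker that passes has deposited the messages that the script prescribes for its free part. The simulator submits that free part if the worker passes, and submits a failure otherwise. It does so before any message of the step is delivered.

**Simulation.** Consider the public results from honest workers' vaults, in reverse order of the tests.

The blinding matrices of test 3 occur nowhere else. The matrices revealed there are therefore independent and uniform with publicly known traces, and the simulator samples them.

After this replacement, the blinding matrices of test 2 occur nowhere else. The matrices revealed there are uniform given their traces. The values of $f_1$ and $f_2$ at up to $J$ distinct points outside $\{\omega_i\}$ are uniform and independent of $w$. The simulator samples these values and multiplies them to get the values of $f_3$.

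In test 1, a message between two honest workers has masks that now occur in no other test. Its masked fingerprints are uniform and are the same from both vaults. If the sender or the addressee is corrupted, the simulator knows the delivered message. It also knows or has sampled the masks, so it computes the fingerprints directly.

**Costs.** Set-up and testing take a fixed number of rounds, and each vault must last three steps. Let $N$ be the leanness parameter for this lifetime, and choose the record length $K=N$. The vaults of a step of length $Z$ have $O(Z/N)+n^{O(1)}$ records and requests in total. Leanness gives the stated bounds. ∎

### C.2 Proof of Lemma 5.2

The workers of a step *hold* an array with $k$ rows if they can compute sharings of its columns linearly from their received messages. We pad widths to multiples of $k^2$.

In a script, every worker that does not fail acts correctly. So sharings of any degree $d<n-t$ can be reshared. Two resharings restore the layout. Arrays that are not being worked on are simply reshared, and their entries move in a publicly known way. Each operation below takes a constant number of steps.

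**Row maps.** Suppose each row $p$ is to undergo its own affine map $A_p$. Worker $i$, with vector of shares $x(i)$, computes $\sum_p\pi_p(i)A_p(x(i))$. This gives sharings of the desired columns. Their degree is at most $t+2k-2<n-t$, by (1). Two resharings reduce the degree.

**Column maps.** After one resharing, each column is a segment of a row. So a separate linear map can be applied to each column by resharing, applying row maps, and resharing again.

**Copying.** Suppose each cell of a target array is to be zero or a copy of a specified source cell. If the cells of a source column are needed $f$ times in total, use row maps to make $\lceil f/k\rceil$ replicas of that column. Assign at most $k$ of its uses to each replica. The number of replicas is at most the sum of the two widths.

Form the bipartite multigraph on replicas and target columns, with one edge per use. Its maximum degree is at most $k$. By König's theorem it has a proper edge colouring with $k$ colours, computable in polynomial time.

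A column map puts the value for each edge of colour $p$ in row $p$ of its replica. A row map moves it to its target column. A final column map puts it in the required row. No two values collide, because the colouring is proper.

**Products.** We wish to multiply arrays $U$ and $V$ entrywise. Local products have degree $2(t+k-1)\le n-1$. Interpolation may therefore need all $n$ workers, including those that fail.

Consider a block of $k^2$ columns, indexed by $(a,b)\in[k]^2$. Arrange that the block is delivered by a resharing whose $a$-th tile consists of the columns $(a,\cdot)$. Let $M_a[g,i]$ be the message for tile $a$ from sender $g$ to worker $i$. Worker $i$ then has the shares
$$u_{a,b}(i)=\sum_g\lambda_{b,g}M_a[g,i],$$
with coefficients that do not depend on $a$. The shares $v_{a,b}(i)$ are obtained in the same way.

1. For all $i$ and $j$, sender $g$ also prepares the *reserve message* $\sum_a\pi_a(j)M_a[g,i]$, and its analogue for $V$. It is addressed to worker $j$ two steps later, and is delivered only if worker $i$ fails.

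2. For each $b$, worker $i$ deals the vector $z_{i,b}=(u_{a,b}(i)\,v_{a,b}(i))_{a\in[k]}$.

3. If $i$ failed, worker $j$ of the next step applies the $\lambda_{b,g}$ to the reserve messages. It obtains $\sum_a\pi_a(j)u_{a,b}(i)$ and $\sum_a\pi_a(j)v_{a,b}(i)$. Their product is its share in a sharing of $z_{i,b}$ of degree at most $2k-2$.

The workers now have sharings of $z_{i,b}$ for all $n$ indices $i$. They apply the Lagrange coefficients for degree $n-1$. This gives the transpose of the tile of $U\circ V$ with columns $(\cdot,b)$. The degree is at most $\max(t+k-1,\,2k-2)<n-t$, so one resharing restores the default degree and the layout.

The total length is $O(n^3)$ for a block of $k^3$ products.

**Inputs, randomness and outputs.** A worker deals its inputs $k$ at a time. The inputs of a failed worker are zero.

To generate $k$ random columns, every worker deals one uniform column, again with zero for a failed worker. The next workers apply a $k\times n$ Vandermonde matrix to these sharings. Any $k$ columns of that matrix are invertible, and at least $k$ dealers are honest. The adversary's choices are independent of the honest columns, so the result is uniform.

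The outputs for each recipient are copied to separate columns, padded with zeros. The workers send their shares of these columns to the recipient. At least $t+k$ shares arrive, and all are correct.

**One level.** The first workers of a level deal its inputs and random columns. Copying places the two operands of every gate in corresponding cells of arrays $U$ and $V$. A product and row maps compute $c_1uv+c_2u+c_3v+c_4$ in every cell. A final copying collects the values of the level and its outputs, and the last workers send the outputs. This proves correctness and the length bound.

**Simulation.** The simulator keeps track of all messages delivered to marked workers, except outputs to honest recipients.

Dealt shares from honest workers to marked workers are uniform and independent of everything earlier and of the dealt vectors. The simulator samples them. The messages of a corrupted worker are determined by its received messages and its free part, from which the simulator also reads its inputs.

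A reserve message is delivered only if worker $i$ failed, so $i$ is corrupted. It is then a function of messages already delivered to $i$.

Finally, the sharing of an output column is determined by its marked shares and the output. The simulator learns the output whenever the recipient is corrupted. The simulated view thus has exactly the real distribution, jointly with the honest outputs. ∎

### C.3 Proofs of Theorem 5.3 and Corollary 5.4

Apply Lemma 5.1 to the script of Lemma 5.2. The script has $O(D)$ steps and total length $O(\mu^{-3}S)+Dn^{O(1)}$, and $D\le S$. Since $\mu<1/2$, constant factors can be absorbed into powers of $1/\mu$. Summing costs and errors gives the theorem. Here $c$ is chosen so that it is the period and also bounds the exponents.

To justify that choice, let $c_0$ bound both the period and the exponents obtained so far. We must lengthen the period without increasing the exponents. Insert extra resharing steps in each level, before the outputs are sent. Each step and each vault lifetime is unchanged, so reaching a period $c$ multiplies the costs and the error by $O(c)$. For a sufficiently large multiple $c$ of the duration of a step, this factor is at most $2^{c-c_0}$, which the stated bounds absorb.

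For the corollary, take neighbouring data $x,x'$ and any event $\mathcal E$ on views. The simulated view is a post-processing of the ideal view, so
$$\Pr_{\mathrm{real},x}[\mathcal E]\le\Pr_{\mathrm{ideal},x}[\mathcal E]+\eta\le e^\varepsilon\Pr_{\mathrm{ideal},x'}[\mathcal E]+\delta+\eta\le e^\varepsilon\Pr_{\mathrm{real},x'}[\mathcal E]+\delta+(1+e^\varepsilon)\eta.\qquad∎$$
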